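\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[compress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\rel}{\mathsf{r}}
\newcommand{\INF}{\mathrm{INF}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\mc}{\mathcal}
\allowdisplaybreaks[4]

\begin{document}

\title{On the Zero-Error Capacity of Channels with Input and Output Memories, With and Without a Hidden Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error coding, without feedback and from a known initial state, over finite-alphabet channels whose output depends on boundedly many past inputs and outputs. Codes for these channels cannot always be concatenated, and the capacity is defined as a limit superior. For every such channel, we prove that the optimal rate converges, that positivity of the capacity is decidable, and that the capacity can be approximated to any accuracy given an oracle for the Shannon capacity of graphs. The first and third conclusions fail when one hidden bit is added. If an unobserved coin selects between two channels with one step of output memory, the optimal rate can oscillate forever by at least one bit per use. For these channels, with the alphabets part of the input, approximating the capacity is $\Pi_2$-hard, so no uniformly computable multi-letter expression converges to it.
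\end{abstract}

\section{Introduction}
Shannon's theory of zero-error communication over a memoryless channel \cite{shannon} starts from three facts. Codes can be concatenated, so the optimal rate converges as the block length grows. The limit is positive as soon as two inputs are distinguishable. Finally, the limit equals $\log\Theta(G)$ for a finite graph $G$, so that graph bounds such as Lov\'asz's \cite{lovasz} apply.

Ahlswede, Cai and Zhang \cite{acz} brought memory into this theory. Binary channels with short input memory were then analyzed in \cite{cfk,ccgy,ccb}. Cao, Shao and Ge \cite{csg} considered the model in which the output depends on several past inputs and several past outputs. They determined or bounded the capacity of a two-parameter family, the semantic channels $M_{K_1,K_2}$, and noted that the general problem is open.

Output memory puts all three of Shannon's facts in question, because one block may leave the channel in a worse condition for the next. For example, $M_{1,2}$ conveys one bit in its first use and nothing afterwards. Accordingly, \cite{csg} defines the capacity as a limit superior. We know of no earlier general result on convergence or positivity in this model. The general formula of \cite{zp} for finite-state channels assumes feedback.

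Some capacities are known to be uncomputable, including the vanishing-error capacity of information-stable finite-state channels \cite{epg} and the quantum capacity \cite{xiao}. Both are nevertheless limits of computable multi-letter expressions. For zero-error capacity with memory, even the existence of such an expression has to be settled.

{\it Contributions:} Theorem~\ref{thm:one} recovers a form of each of Shannon's three facts for every channel with finite input and output memories. In particular, approximating the capacity in the model of \cite{csg} reduces to approximating $\Theta$. The proof combines factorization forests \cite{simon}, the Gargano--K\"orner--Vaccaro theorem \cite{gkv}, and distance automata \cite{cd}.

Theorem~\ref{thm:two} shows that convergence fails once a single hidden bit selects between two such channels. Moreover, no other uniformly computable sequence converges to the capacity. We construct channels whose rate is high at length $n$ if $n$ is the order of a finite quotient of a certain Kazhdan group, and, for large $n$, only if that group has a finite quotient of order above $n/3$.

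Three ideas in the second proof have precedents. Xiao \cite{xiao}, building on the subgroup tests of \cite{bclv}, recovers permutations of the block positions from a nearly optimal channel input. Kun \cite{kun} and Kun and Thom \cite{kt} turn approximate automorphisms into an exact finite group. Encoding counter machines in finite quotients goes back to Slobodskoi \cite{slob}. A subgroup test passed by one finite action is also passed by disjoint copies of it, so such tests alone do not give oscillation. The added ingredient here is a condition on pairs of codewords that excludes disjoint copies.

{\it Notations:} Logarithms are binary, $h$ is the binary entropy function, $[n]=\{1,\dots,n\}$, and $\sd$ is symmetric difference. For graphs, $\boxtimes$ is the strong product, $\alpha$ is the independence number, and $\Theta(G)=\lim_m\alpha(G^{\boxtimes m})^{1/m}$.

\section{Problem Formulation}
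\subsection{Channel with memory}
Let $\mc X$ and $\mc Y$ be finite alphabets and let $K\ge1$. In a \emph{memory channel}, the law of the output $y_t$ is determined by the input $x_t$ and the \emph{state}, which is the list of the last $\min\{t-1,K\}$ pairs $(x_i,y_i)$. Transmission starts in the empty state $s_0$. Binary alphabets and $K=\max\{K_1,K_2\}$ cover the model of \cite{csg}.

A \emph{two-mode channel} consists of two memory channels on the same alphabets. A fair coin chooses one of them before the first use, and neither terminal is told the result. We call it \emph{simple} if, in each mode, the law of $y_t$ depends only on $x_t$ and $y_{t-1}$.

There is no feedback. Only the set of transitions of positive probability matters, and this finite table is what an algorithm receives.

\subsection{Zero-error capacity}
\begin{defn}[zero-error codes]
Two input words of equal length are \emph{confusable} if some output word has positive probability under both. Otherwise they are \emph{distinguishable}. A \emph{code} is a set of pairwise distinguishable words.
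\end{defn}

\begin{defn}[zero-error capacity]
Let $A_n(W)$ be the largest size of a code of length $n$ for $W$. Put
\[
R_n(W)=\tfrac1n\log A_n(W),\qquad C(W)=\limsup_{n\to\infty}R_n(W).
\]
\end{defn}

Let $\INF$ be the set of $N$ for which the $N$th Turing machine enumerates an infinite set. It is $\Pi_2$-complete \cite{soare}. Hence it is not decidable with a halting oracle, and it is not of the form
\begin{equation}\label{eq:sigma2}
\{N:\ P(N,n)\text{ holds for all large }n\}
\end{equation}
for any decidable predicate $P$.

\section{Main Results}
We treat memory channels first and two-mode channels second. The two parts are independent.

\subsection{The one-mode case}
\begin{theorem}[capacity of memory channels]\label{thm:one}
The following hold for memory channels $W$.
\begin{itemize}
\item[(a)] $R_n(W)$ converges.
\item[(b)] An algorithm decides from $W$ whether $C(W)>0$.
\item[(c)] Given $W$, a rational $\epsilon>0$, and an oracle that approximates $\Theta(G)$ to any requested accuracy, an algorithm computes $C(W)$ within $\epsilon$.
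\end{itemize}
\end{theorem}

Memoryless channels are memory channels, so the reduction in (c) also runs in the opposite direction.

For an input word $u$, let $\rel(u)$ be the set of pairs $(s,s')$ such that $u$ can drive the channel from state $s$ to state $s'$. Under composition of relations, $\rel(uv)=\rel(u)\rel(v)$. These relations form a finite monoid $\mc M$. We will replace concatenation by interleaving at the places where $\rel$ is idempotent.

\begin{defn}[frames]
A \emph{slot} is a nonempty set consisting of all words $v$ with a given length greater than $K$, given last $K$ symbols, and a given idempotent relation $\rel(v)=e=e^2$. A \emph{frame} is a set
\[
F=w_0\mc V_1w_1\cdots\mc V_kw_k,\qquad k\ge1,
\]
where the $w_j$ are fixed words, $\mc V_j$ is a slot with idempotent $e_j$, and
\begin{equation}\label{eq:absorb}
\rel(w_{j-1})e_j=\rel(w_{j-1}),\qquad e_j\rel(w_j)=\rel(w_j).
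\end{equation}
Let $\|F\|$ be the total length of the slots. Put $F^{(m)}=w_0\mc V_1^mw_1\cdots\mc V_k^mw_k$, and identify it with $F^m$ by reading the $i$th block of every run as the $i$th member of $F$.
\end{defn}

Let $\mc V$ be a slot with idempotent $e$, let $\bar e=e\cup\mathrm{id}$, and let $(s,s')\in e$. Define a graph $G(\mc V,s,s')$ on $\mc V$ as follows. Distinct $v,v'$ are adjacent if there are states $a,b$ with $(s,a),(b,s')\in\bar e$ such that $v$ and $v'$ can both lead from $a$ to $b$ with the same output.

A \emph{route} of $F$ is a sequence $\pi$ of pairs $(s_j,s_j')\in e_j$, $j\in[k]$, with $(s_{j-1}',s_j)\in\rel(w_{j-1})$, where $s_0'=s_0$. It defines the graph $G_\pi=\boxtimes_jG(\mc V_j,s_j,s_j')$ on $F$.

\begin{lemma}\label{lem:route}
(a) Words adjacent in some $G_\pi$ are confusable. (b) Distinct confusable words of $F^{(m)}$ are adjacent in $G_\pi^{\boxtimes m}$ for some route $\pi$.
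\end{lemma}
\begin{IEEEproof}
(a) In slot $j$, choose states $a_j,b_j$ and an output witnessing adjacency. If the two blocks are equal, take $(a_j,b_j)=(s_j,s_j')$. Put $b_0=s_0$. By \eqref{eq:absorb}, $(b_{j-1},a_j)\in\rel(w_{j-1})$. The chosen pieces therefore join into a common output.

(b) Fix a common output. The two inputs agree on the fixed words and on the last $K$ symbols of every block. Hence their states agree at every block boundary. Let $s_j,s_j'$ be the states before and after the run $\mc V_j^m$. They form a route, since $e_j^m=e_j$. The states $a,b$ before and after any one block of this run satisfy $(s_j,a),(b,s_j')\in\bar e_j$. So corresponding blocks are equal or adjacent in $G(\mc V_j,s_j,s_j')$.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
From $W$ and $\epsilon>0$ one can compute $L$ such that, for all large $n$, $\mc X^n$ is a union of at most $2^{\epsilon n}$ frames whose slots have length at most $L$.
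\end{lemma}
\begin{IEEEproof}
By Simon's theorem \cite{simon}, every nonempty word has a factorization tree of height at most $J=9|\mc M|$ with the following properties. The leaves are letters, and every internal node has either two children or children that all have the same idempotent relation.

Fix a rational $0<\mu\le1/10$, and call a word \emph{long} if its length is at least $l_0=K\mu^{-J-1}$. In the tree of a long word, descend from the root while some child has at least a fraction $\mu$ of the current length. We stop at a node whose length $l$ is at least a fraction $\mu^J$ of the word, so $K\le\mu l$. All its children are shorter than $\mu l$, so they share an idempotent $e$. Write the node as $pvq$, where $p$ and $q$ are its first and last children. Then $\rel(p)=\rel(v)=\rel(q)=e$. Call the positions of $v$, except for the last $K$, \emph{free}. There are at least $(1-3\mu)l$ of them.

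Start with a word of length $L$, and repeat this selection for $d$ rounds on all long pieces left outside the selected nodes. At most $(1-\mu^J)^dL+2^dl_0$ positions remain outside. Choose $d$ and then $L$ to make this at most $\mu L$. Cutting a word of large length $n$ into chunks of length $L$, we find that at most $5\mu n$ of its positions are not free.

Replace each selected $v$ by its slot. The result is a frame, since the neighbors $p,q$ give \eqref{eq:absorb}. It is determined by the non-free positions, their symbols, and the idempotents. So at most $2^{h(5\mu)n}(|\mc X||\mc M|)^{5\mu n}$ frames occur. This is at most $2^{\epsilon n}$ for small $\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
(a) Let
\[
C^*=\sup\big\{\log|\mc C|/\|F\|:\ \mc C\text{ is a code in a frame }F\big\}.
\]
By Lemma~\ref{lem:route}(a), such a $\mc C$ is independent in every $G_\pi$. By Lemma~\ref{lem:route}(b), $\mc C^m\subseteq F^{(m)}$ is then a code, of length $m\|F\|+O(1)$. Padding preserves codes, so $\liminf R_n\ge C^*$. For the converse, Lemma~\ref{lem:cover} gives $A_n\le2^{(C^*+\epsilon)n}$ for large $n$. Hence $R_n\to C^*$.

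(b) By (a), $C(W)>0$ if and only if some frame contains two distinguishable words. The pairs of words lying in a common frame form a regular language over $\mc X^2$: an automaton guesses the slots and checks the conditions in $\mc M$. The confusable pairs also form a regular language. Emptiness of the difference is decidable.

(c) Take $L$ from Lemma~\ref{lem:cover}, and choose $m$ with $|\mc X|^L\log(m+1)\le\epsilon m$. A \emph{typed frame} is a frame with slots of length at most $L$, together with a type class $\mc T_j\subseteq\mc V_j^m$ for each $j$. Let $H_\pi$ be the subgraph of $G_\pi^{\boxtimes m}$ induced on $\prod_j\mc T_j$. Put
\[
D=\sup_{\text{typed frames}}\ \min_\pi\ \frac{\log\Theta(H_\pi)}{m\|F\|}.
\]
We claim that $D\le C(W)\le D+2\epsilon$.

For the lower bound we use the theorem of \cite{gkv}. Given finitely many graphs $H$ on one vertex set, the largest set independent in all the $H^{\boxtimes M}$ has asymptotic rate $\max_P\min_HC(H,P)$. Here $C(H,P)$ is the logarithmic capacity of $H$ for words whose type tends to $P$. Each $H_\pi$ is vertex-transitive. Applying an independent random automorphism in each coordinate of a code shows that $C(H_\pi,P)=\log\Theta(H_\pi)$ for uniform $P$. By Lemma~\ref{lem:route}(b), $F^{(mM)}$ therefore contains a code of size $(\min_\pi\Theta(H_\pi))^{M-o(M)}$.

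For the upper bound, Lemma~\ref{lem:cover} gives a code $\mc C$ of length $n$ in one frame with $\log|\mc C|\ge n(R_n-\epsilon)$. At least a fraction $2^{-\epsilon mn}$ of $\mc C^m$ has the same types in all slots. This subset is independent in every $H_\pi$, so $D\ge R_n-2\epsilon$.

It remains to approximate $D$. Each $H_\pi$ is a strong product with one factor per slot, taken from a finite computable list $H_1,\dots,H_d$. The function
\[
\varphi(n_1,\dots,n_d)=\log\Theta\big(\boxtimes_iH_i^{\boxtimes n_i}\big)
\]
is homogeneous and superadditive. Increasing $n_i$ by one increases it by between $0$ and $\log|V(H_i)|$. It thus extends to a concave, nondecreasing, homogeneous Lipschitz function on $\mathbb R_{\ge0}^d$. On the unit simplex, it is uniformly within less than $\epsilon$ of a minimum of finitely many linear forms with nonnegative rational coefficients. We find such forms by enumeration, certifying the bound on a fine grid with the oracle. Replacing $\varphi$ by their minimum changes $D$ by at most $\epsilon$.

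Encode a typed frame by the word $\rel(w_0)\mc T_1\rel(w_1)\cdots\mc T_k\rel(w_k)$ over a finite alphabet. Valid encodings form a regular language. A \emph{distance automaton} has nonnegative integer weights and assigns to a word the least weight of an accepting run. After clearing denominators, the modified numerator $f$ of $D$ is computed by a distance automaton that guesses a form and a route. We let $f$ vanish on invalid words. The denominator $g=m\|F\|$ is a sum of letter weights.

Colcombet and Daviaud \cite{cd} give an algorithm that, for distance automata $f,g$ and any $\epsilon'>0$, accepts if $f\le(1-\epsilon')g$ and rejects if $f\not\le g$. Applying it to $f$ and a fine grid of rational multiples of $g$ determines $\sup f/g$ within $\epsilon$. The total error is at most $4\epsilon$, and $\epsilon$ was arbitrary.
\end{IEEEproof}

\subsection{The two-mode case}
Lemma~\ref{lem:route}(b) used the fact that equal outputs and equal recent inputs force equal states. A hidden mode removes this property.

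\begin{theorem}[capacity of two-mode channels]\label{thm:two}
An algorithm maps each $N$ to a simple two-mode channel $W_N$ and a rational $a_N$ such that
\begin{equation}\label{eq:gap}
\begin{aligned}
C(W_N)&\ge a_N+3&&\text{if }N\in\INF,\\
C(W_N)&\le a_N&&\text{if }N\notin\INF.
\end{aligned}
\end{equation}
The alphabets depend on $N$. Consequently:
\begin{itemize}
\item[(a)] Some simple two-mode channel satisfies
\[
\limsup R_n-\liminf R_n\ge1.
\]
\item[(b)] There is no computable rational-valued $f(W,n)$ such that every simple two-mode channel $W$ has $|f(W,n)-C(W)|\le1$ for all large $n$.
\item[(c)] No algorithm approximates the capacity of all these channels within one bit, even with an oracle for the halting problem or for $\Theta$.
\end{itemize}
\end{theorem}

The two cases of \eqref{eq:gap} are separated by the $\Pi_2$ statement ``$R_n>a_N+3/2$ infinitely often'', so $\Pi_2$ is the exact complexity of this gap problem. The proof takes five lemmas. The first reduces the construction to a combinatorial one.

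For words $c,\tilde c$ of equal length over a finite alphabet $\Sigma$, let
\[
\Delta(c,\tilde c)=\big\{\{c_i,\tilde c_i\}:c_i\ne\tilde c_i\big\}.
\]
A \emph{rule} is a family $\mc B$ of sets of unordered pairs of letters. A subset of $\Sigma^n$ is \emph{admissible} if $\Delta(c,\tilde c)\in\mc B$ for all distinct $c,\tilde c$ in it. Let $\alpha_n$ be the largest size of an admissible set.

\begin{lemma}\label{lem:channel}
From a rule and an integer $k\ge1$, one can construct a simple two-mode channel of capacity $k\limsup_n\frac1n\log\alpha_n$.
\end{lemma}
\begin{IEEEproof}
First let $k=1$. The input alphabet is $\Sigma\cup\{\#\}$. Before the first $\#$, the channel draws a uniform $z_t\in\Sigma$. It outputs $(x_t,z_t,\Delta_t)$ in mode $0$ and $(z_t,x_t,\Delta_t)$ in mode $1$, where $\Delta_t=\Delta(x_1\cdots x_t,z_1\cdots z_t)$. At the first $\#$, it outputs the mode if $\Delta_{t-1}\in\mc B$ and an erasure otherwise. All later outputs are erasures. Since $\Delta_{t-1}$ can be read from $y_{t-1}$, the channel is simple.

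The output reveals the position of the first $\#$, and inputs with no $\#$ are mutually confusable. Let $c\ne\tilde c$ have equal length. They give a common output only in opposite modes, with each serving as the noise for the other. So $c\#$ and $\tilde c\#$ are distinguishable exactly when $\Delta(c,\tilde c)\in\mc B$. Hence $A_n=1+\sum_{j=0}^{n-1}\alpha_j$. Padding shows that $\alpha_n$ is nondecreasing, and the claim follows.

For general $k$, use the alphabet $\Sigma^k$ with the induced rule. This replaces $\alpha_n$ by $\alpha_{kn}$.
\end{IEEEproof}

\begin{lemma}\label{lem:group}
There is a finitely presented group $\Lambda$ with property (T), and an algorithm that maps $N$ to finitely many additional relators, such that the resulting quotient $\Lambda_N$ has finite quotients of unbounded order if and only if $N\in\INF$.
\end{lemma}
\begin{IEEEproof}
\emph{The machine.} We use one fixed counter machine \cite{minsky}, with its finite control stored in some of the counters. Its configuration $\omega(t)\in\mathbb Z^k$ starts at $\nu=(N,\nu_2,\dots,\nu_k)$ and evolves by $\omega(t+1)=\omega(t)+D(z)$. Here $z\in\{0,1\}^k$ indicates which counters are zero, and $D(z)\in\{-1,0,1\}^k$.

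The machine keeps a clock and simulates the $N$th Turing machine. Normally $\omega_k=1$. Whenever a new element is enumerated, $\omega_k$ is set to $0$, at time $t$ say, and stays there for a finite period lasting at least until time $2t$. By idling at every second step, we ensure $0\le\omega_j(t)\le N+2+t/2$.

Call an odd prime $p$ \emph{accepted} if the run with counters and zero tests taken modulo $p$ has $\omega_k(p-1)=0$. For $p>2N+3$, this run agrees with the true one up to time $p-1$. By Bertrand's postulate, infinitely many primes are accepted if and only if $N\in\INF$.

\emph{The ring.} Let $\mc R$ be the unital ring generated by units $y,g$, an inverse of $2$, and elements $b$ and $c_j,c_j^*$ for $0\le j\le k$, subject to the relations below. We write $z_j=1-c_jc_j^*$, $e=z_0$, $f=y^{-1}ey$, and regard $D_j$ as a multilinear integer polynomial in $z_1,\dots,z_k$.
\begin{gather*}
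c_jc_j^*=c_j^*c_j,\quad c_jz_j=c_j^*z_j=0\quad(j\ge0),\\
c_0y=y(c_0+1),\quad gy=y^2g,\quad ge=e,\\
b^2=1,\quad bc_0=c_0b,\quad be=e,\quad(by+yb)(1-f)=0,\\
\big(c_jy-y(c_j+D_j)\big)(1-f)=0\quad(j\ge1),\qquad c_kf=0.
\end{gather*}
Let $\mc R_N$ be its quotient by the relations $c_je=\nu_je$ for $j\ge1$.

If $p$ is accepted, then $\mc R_N$ acts on $\mathbb F_p^p$, with basis $v_0,\dots,v_{p-1}$, by
\begin{equation}\label{eq:action}
\begin{gathered}
yv_i=v_{i+1},\quad gv_i=v_{2i},\quad bv_i=(-1)^iv_i,\\
c_0v_i=iv_i,\quad c_jv_i=\omega_j(i)v_i\qquad(0\le i<p).
\end{gathered}
\end{equation}
Subscripts and the run are taken modulo $p$, and $c_j^*$ inverts the nonzero diagonal entries of $c_j$. The elements $y^iey^{-l}$ act as matrix units, so the full matrix ring $\mathrm{Mat}_p(\mathbb F_p)$ is a quotient of $\mc R_N$.

Conversely, let $\bar{\mc R}\ne0$ be a finite quotient of $\mc R_N$ whose characteristic is a power of a prime $p$, necessarily odd. We show that $\bar{\mc R}\cong\mathrm{Mat}_p(\mathbb F_p)$ and that $p$ is accepted.

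The element $c_0$ is a unit of the finite ring $(1-e)\bar{\mc R}(1-e)$, so $c_0^M=1-e$ for arbitrarily large $M$. For $e_i=y^iey^{-i}$, this gives $1-e_i=(c_0-i)^M$ and $c_0e_i=ie_i$. Thus the $e_i$ commute and $(i-l)e_ie_l=0$, so $e_0,\dots,e_{p-1}$ are orthogonal. Also $e_0(1-e_p)=(-p)^Me_0=0$ and $e_p(1-e_0)=p^Me_p=0$. Hence $e_p=e$, $pe=0$ and $f=e_{p-1}$.

The idempotent $E=1-\sum_{i=0}^{p-1}e_i$ commutes with $y$ and $b$, and $fE=0$. So $byE=-ybE$. The order of $y$ is odd, because $y$ is conjugate to $y^2$. It follows that $bE=-bE$, and so $E=0$. Next, $y^pe=ey^pe$ and $ge=e$ give $y^pe=gy^pe=y^{2p}e$. Therefore $y^pe=e$.

Put $v_i=y^ie$, so that $fv_i=0$ for $0\le i<p-1$. Suppose $c_jv_i=av_i$ with $a\in\mathbb F_p$. The first line of relations gives $z_jv_i=v_i$ and $c_j^*v_i=0$ if $a=0$. It gives $z_jv_i=0$ and $c_j^*v_i=a^{-1}v_i$ otherwise. Induction on $i$ now yields \eqref{eq:action}, so the $v_i$ additively span a left ideal. Since $1=\sum_iv_iy^{-i}$, the matrix units $y^iey^{-l}$ span $\bar{\mc R}$. Thus $\bar{\mc R}\cong\mathrm{Mat}_p(\mathbb F_p)$. Finally, $c_kv_{p-1}=c_kfv_{p-1}=0$, so $p$ is accepted.

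A finite ring is the product of its primary parts. So if $N\notin\INF$, then $\mc R_N$ has finitely many finite quotients up to isomorphism.

\emph{The group.} The Steinberg group $\St_4(R)$ has generators $x_{il}(a)$ for distinct $i,l\in[4]$ and $a\in R$. Its relations say that $x_{il}$ is additive, that $[x_{il}(a),x_{lm}(a')]=x_{im}(aa')$ for $i\ne m$, and that $x_{il}(a)$ commutes with $x_{i'l'}(a')$ if $l\ne i'$ and $i\ne l'$. This group is finitely presented if $R$ is \cite{km}, has property (T) if $R$ is finitely generated \cite{ej}, and is finite if $R$ is finite \cite[Lemma~17]{ks}.

Let $\Lambda=\St_4(\mc R)$, and obtain $\Lambda_N$ by adding the relators $x_{il}(c_je)x_{il}(e)^{-\nu_j}$ for $j\ge1$. For each accepted $p$, the image of $\Lambda_N$ in $\mathrm{GL}_4(\mathrm{Mat}_p(\mathbb F_p))$ has order at least $p$.

Now let $Q$ be any finite quotient of $\Lambda_N$. The set $I$ of all $a$ for which every $x_{il}(a)$ is trivial in $Q$ is a two-sided ideal of finite index. It contains $c_je-\nu_je$ for $j\ge1$, and $Q$ is a quotient of $\St_4(\mc R/I)$. If $N\notin\INF$, this bounds $|Q|$.
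\end{IEEEproof}

Fix presentations $\Lambda=\langle S\mid\mc Z\rangle$ and $\Lambda_N=\langle S\mid\mc Z_N\rangle$ with $\mc Z\subseteq\mc Z_N$. We take $S$ closed under inversion and write all relators as positive words. Property (T) \cite{bhv} gives an integer $\kappa\ge1$ such that, for any vector $\xi$ in a unitary representation of $\Lambda$, some invariant vector $\xi_0$ satisfies
\begin{equation}\label{eq:T}
\|\xi-\xi_0\|^2\le\kappa\sum_{s\in S}\|s\xi-\xi\|^2.
\end{equation}
Put $\gamma=1/(1000\kappa|S|)$.

Let $\sigma=(\sigma_s)_{s\in S}$ be permutations of $[n]$, extended to words by $\sigma_{sw}=\sigma_s\sigma_w$. We say that $\sigma$ \emph{satisfies $w$ up to $\eta$} if $\sigma_w$ moves at most $\eta n$ points. For $A\subseteq[n]$, or for $A\subseteq[n]^2$ with the diagonal action, put
\[
\partial_\sigma A=\frac1n\sum_{s\in S}|\sigma_sA\sd A|.
\]
Call $\sigma$ \emph{$\delta$-connected} if every $A\subseteq[n]$ with $\partial_\sigma A\le\delta$ has $|A|<\gamma n$ or $|A|>(1-\gamma)n$. We identify partial bijections of $[n]$ with their graphs.

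\begin{defn}[models]
An \emph{$(\eta,\delta)$-model} of $\Lambda_N$ of size $n$ is a pair $\lambda,\rho$ of $\delta$-connected families, each satisfying all words of $\mc Z_N$ up to $\eta$, such that $\lambda_s\rho_t$ and $\rho_t\lambda_s$ differ on at most $\eta n$ points for all $s,t\in S$.
\end{defn}

The next two lemmas adapt the arguments of \cite{kun,kt}. We give proofs because we need a fixed error, a weaker form of expansion, and a lower bound on the order of the resulting group.

\begin{lemma}\label{lem:repair}
For every $\theta>0$ there is $\eta>0$ with the following property. If $\sigma$ satisfies $\mc Z$ up to $\eta$ and $F$ is a partial bijection, then some partial bijection $F'$ has
\[
\partial_\sigma F'\le\theta,\qquad|F\sd F'|\le(18\kappa\,\partial_\sigma F+\theta)n.
\]
\end{lemma}
\begin{IEEEproof}
Suppose not, and take a sequence of counterexamples $(n,\sigma,F)$ with $\eta\to0$. Form the Hilbert space ultraproduct of the spaces $\ell^2([n]^2)$, with norm $\|f\|^2=\frac1n\sum|f|^2$, along a nonprincipal ultrafilter. Let $\xi$ be the class of the indicators $1_F$. A relator moves at most $2\eta n$ elements of any partial bijection. It therefore fixes every translate of $\xi$, and these translates span a representation of $\Lambda$. By \eqref{eq:T}, there is a norm-bounded sequence of real functions $f$ such that, along the ultrafilter,
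\[
\lim\|f-1_F\|^2\le\kappa\lim\partial_\sigma F,\qquad\lim\|\sigma_sf-f\|=0.
\]

Let $E_t=\{f>t\}$ for $t\in[1/3,2/3]$. Then $|E_t\sd F|\le9n\|f-1_F\|^2$. The set $E_{1/3}\cup\sigma_sE_{1/3}$ has at most $18n\|f\|^2$ elements. For uniform $t$, the Cauchy--Schwarz inequality on this set gives
\[
\mathbb E\,|\sigma_sE_t\sd E_t|\le3\sqrt{18}\,n\|f\|\,\|\sigma_sf-f\|.
\]
So $t$ can be chosen with $\partial_\sigma E_t\to0$.

Let $F'$ consist of the elements of $E_t$ that are alone in their row and their column. This operation commutes with each $\sigma_s$ and fixes $F$. Changing one element of its argument changes at most two elements of its value. Hence $\partial_\sigma F'\le2\partial_\sigma E_t$ and $|F'\sd F|\le2|E_t\sd F|$. This contradicts the choice of the sequence.
\end{IEEEproof}

\begin{lemma}\label{lem:rigid}
For every $\delta>0$ there is $\eta_0>0$, independent of $N$, with the following property. If the words of $\mc Z_N$ have length at most $\ell$ and $\Lambda_N$ has an $(\eta_0/\ell,\delta)$-model of size $n$, then $\Lambda_N$ has a finite quotient of order greater than $n/3$.
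\end{lemma}
\begin{IEEEproof}
Let $\theta=\min\{\delta/2,\gamma/(37\kappa)\}$. Take $\eta_0\le\theta/(2|S|)$ small enough for Lemma~\ref{lem:repair}. Let $\mc F$ be the set of partial bijections with $|F|\ge n/2$ and $\partial_\lambda F\le\theta$. Write $d(F,G)=|F\sd G|/n$.

For $F,G\in\mc F$, the domain $A$ of $F\cap G$ has $\partial_\lambda A\le\delta$. So $|F\cap G|<\gamma n$ or $|F\cap G|>(1-\gamma)n$. In particular $|F|>(1-\gamma)n$, and either $d(F,G)<2\gamma$ or $d(F,G)>1$. Thus $d\le1$ is an equivalence relation on $\mc F$, with classes of diameter below $2\gamma$.

Composition of partial bijections satisfies
\begin{equation}\label{eq:lip}
d(FG,F'G')\le d(F,F')+d(G,G').
\end{equation}
Hence $\partial_\lambda(FG)\le2\theta$ for $F,G\in\mc F$. Lemma~\ref{lem:repair} gives $F*G\in\mc F$ with $d(F*G,FG)\le\gamma$. By \eqref{eq:lip}, changing the representatives moves $F*G$ by at most $6\gamma$. The two bracketings of a triple product are within $4\gamma$, and $F*F^{-1}$ is within $2\gamma$ of the identity. The classes therefore form a finite group.

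For $|w|\le\ell$ we have $\partial_\lambda\rho_w\le2|S|\eta_0\le\theta$. So $\rho_w\in\mc F$, and its class is the product of the classes of its letters. This class is trivial if $w\in\mc Z_N$. The classes of the $\rho_s$ thus generate a finite quotient $Q$ of $\Lambda_N$.

Suppose that $|Q|\le n/3$. Extend a representative of each $q\in Q$ to a permutation $\phi_q$. Then $d(\phi_q\rho_s,\phi_{qs})\le5\gamma$. If $\mu_x$ is the law of $\phi_q(x)$ for uniform $q$, it follows that
\[
\sum_x\|\mu_{\rho_s(x)}-\mu_x\|_1\le5\gamma n.
\]
We use correlated sampling \cite{klt}. Draw independent uniform points $(z_i,t_i)\in[n]\times[0,1]$, and let $m(x)$ be the first $z_i$ with $t_i<\mu_x(z_i)$. Then $\Pr[m(x)\ne m(x')]\le\|\mu_x-\mu_{x'}\|_1$. Fix an outcome for which at most $5\gamma|S|n$ pairs $(x,s)$ have $m(x)\ne m(\rho_s(x))$.

Every fiber of $m$ has at most $|Q|$ points. Some union $A$ of fibers therefore has $n/3\le|A|\le2n/3$ and $\partial_\rho A\le5\gamma|S|$. Apply Lemma~\ref{lem:repair} to $\rho$ and the identity map on $A$, and let $A'$ be the domain of the result. Then $\partial_\rho A'\le\delta$ and $|A\sd A'|\le(90\kappa|S|\gamma+\theta)n<n/6$. This contradicts the connectedness of $\rho$.
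\end{IEEEproof}

We now construct a rule whose large admissible sets produce models.

\begin{lemma}\label{lem:rule}
There are $\delta>0$ and an algorithm that maps $N$ and a rational $\eta>0$ to a rule and an integer $\beta$ such that:
\begin{itemize}
\item[(a)] If $n$ is the order of a finite quotient of $\Lambda_N$, then $\log\alpha_n\ge(\beta-\gamma/8)n$.
\item[(b)] For all large $n$, if $\log\alpha_n\ge(\beta-\gamma/4)n$, then $\Lambda_N$ has an $(\eta,\delta)$-model of size $n$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose $\zeta\in(0,1/2)$ with $h(\zeta)\le\gamma/16$. By \eqref{eq:T}, the Cayley graphs of the finite quotients of $\Lambda$ are uniform expanders. So there is $r\ge1$ such that, in each of them, any two sets of density at least $\zeta$ are within distance $r$. Let $P$ be the number of words over $S$ of length at most $r$, and put $\delta=\gamma/(4Pr)$. These constants do not depend on $N$ or $\eta$.

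Let $\ell\ge\max\{r,2\}$ bound the lengths in $\mc Z_N$. Choose an integer $T$ so large that $\tau=150/\sqrt T$ satisfies
\[
90\ell\tau<\min\{\eta,1\},\qquad P\,h(22\ell\tau)<\gamma/4.
\]
Put $\beta=2T+2$.

\emph{The rule.} Let $S'$ be a disjoint copy of $S$, let $\Gamma=S\cup S'$, and let $\Omega$ be the set of words over $\Gamma$ of length at most $\ell$. The \emph{equations} are $w=\varnothing$ for each $w$ in $\mc Z_N$ or in its copy over $S'$, and $st=ts$ for $s\in S$, $t\in S'$.

We define $\Sigma$ by describing a word $c\in\Sigma^n$. It consists of sequences $u$ and $u^s$ $(s\in\Gamma)$ in $(\{0,1\}^T)^n$, and the indicator sequences of sets $M_j^w\subseteq[n]$ for $j\in[T+2]$ and $w\in\Omega$. We keep only the letters consistent with $M_j^w=M_j^{w'}$ for every $j$ and every equation $w=w'$. Abbreviate $M_j=M_j^\varnothing$, $X^w=M_{T+1}^w$, $X=M_{T+1}$ and $Y=M_{T+2}$. Two distinct words $c,\tilde c$ are allowed if the following hold.
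\begin{itemize}
\item[P1.] They differ in $(u,M_1,\dots,M_{T+2})$.
\item[P2.] For each $s\in\Gamma$, $u=\tilde u$ if and only if $u^s=\tilde u^s$.
\item[P3.] Suppose $M_j^w=\tilde M_j^w=A$ and $M_j^{sw}=\tilde M_j^{sw}=B$, where $sw\in\Omega$. If $u,\tilde u$ agree on $A$, then $u^s,\tilde u^s$ agree on $B$. The same holds for the complements of $A$ and $B$.
\item[P4.] If $X\ne\tilde X$ and $Y\ne\tilde Y$, then $X^w\sd\tilde X^w$ meets $Y\sd\tilde Y$ for some word $w$ over $S$ with $|w|\le r$, and also for some such word over $S'$.
\end{itemize}
Each condition is a Boolean combination of statements that some position carries a pair of distinct letters of a specified kind. So it depends only on $\Delta(c,\tilde c)$, and we have defined a rule.

\emph{Achievability.} Identify $[n]$ with a finite quotient of $\Lambda_N$. Let $s\in S$ act by $x\mapsto sx$, and let its copy act by $x\mapsto xs^{-1}$. These permutations $\sigma$ satisfy all the equations. Choose $u,M_1,\dots,M_T$ freely. Choose $X$ and $Y$ from a binary code of distance at least $\zeta n$ and size at least $2^{(1-h(\zeta))n}$, which exists by the Gilbert bound. Put $u^s_{\sigma_s(i)}=u_i$ and $M_j^w=\sigma_wM_j$. Conditions P1--P3 are immediate, and P4 holds by the choice of $r$. This proves (a).

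\emph{Converse.} Let $n$ be large and let $\mc C$ be admissible with $|\mc C|\ge2^{(\beta-\gamma/4)n}$.

\emph{Step 1: fixing $u$.} For each $(s,j,w,A,B)$, consider the set of values of $u$ on the members of $\mc C$ with $M_j^w=A$ and $M_j^{sw}=B$. There are at most $2^{7n}$ triples of such sets. Call $u$ \emph{bad} if it lies in a triple intersection of size below $2^{(T-9)n}$. By P1, at most $2^{7n+(T-9)n+(T+2)n}\le|\mc C|/2$ members have a bad $u$. Hence some $u$ that is not bad is shared by a subset $\mc C_0$ with
\begin{equation}\label{eq:C0}
|\mc C_0|\ge2^{(T+2-\gamma/4)n-1}.
\end{equation}

Fix $s\in\Gamma$, and let $\mc P$ be the set of all pairs $(M_j^w,M_j^{sw})$ occurring in $\mc C_0$. Take three pairs $(A_i,B_i)\in\mc P$. Let $A_*$ be one of the eight cells of the Venn diagram of the $A_i$, and let $B_*$ be the corresponding cell for the $B_i$. The associated triple intersection contains at least $2^{T|A_*|-9n}$ values of $u$ that agree outside $A_*$. By P2 they determine distinct values of $u^s$, and by P3 these agree outside $B_*$. Thus $|B_*|\ge|A_*|-9n/T$. Both diagrams partition $[n]$, so
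\begin{equation}\label{eq:cells}
\sum_{\text{cells}}\big||A_*|-|B_*|\big|\le144n/T.
\end{equation}

\emph{Step 2: recovering a permutation.} Identify sets with sign vectors and multiply these coordinatewise. Let $\langle x\rangle$ be the average coordinate of $x$. By P1 and \eqref{eq:C0}, for some $j\le T$ the set $\mc D$ of values of $M_j$ on $\mc C_0$ has $|\mc D|\ge2^{n-2n/T}$. Let $d$ be the mean Hamming distance from a uniform vector to $\mc D$. The bounded differences inequality \cite{mcd} gives $2^{-2n/T}\le e^{-2d^2/n}$, so $d\le n/\sqrt T$.

For each $x$, choose a nearest $\bar x\in\mc D$ and a vector $\Phi(x)$ with $(\bar x,\Phi(x))\in\mc P$. If $x,y,z$ are jointly distributed and each is uniform, then \eqref{eq:cells} gives
\begin{equation}\label{eq:moment}
\big|\mathbb E\langle\Phi(x)\Phi(y)\Phi(z)\rangle-\mathbb E\langle xyz\rangle\big|\le\tfrac{144}T+\tfrac6{\sqrt T}\le\tau.
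\end{equation}
The same holds with two factors. It also holds when $(z,\Phi(z))$ is replaced by any fixed $(z,z')\in\mc P$.

First take $x,y$ independent and $z=xy$, as in the linearity test \cite{blr}. The average over $i$ of the Fourier sums $\sum_E\widehat\Phi_i(E)^3$ is then at least $1-\tau$. Let $E_i\subseteq[n]$ maximize $\widehat\Phi_i(E)$, and put $\Psi(x)_i=\prod_{k\in E_i}x_k$. Parseval's identity gives $\mathbb E\langle\Phi(x)\Psi(x)\rangle\ge1-\tau$. So replacing one $\Phi$ by $\Psi$ in \eqref{eq:moment} costs at most $\tau$. Next take $y=xz$ with $z$ fixed, and use $\Psi(x)\Psi(xz)=\Psi(z)$. We obtain
\begin{align}
|\langle\Psi(z)\rangle-\langle z\rangle|&\le3\tau&&\text{for every }z,\label{eq:mean}\\
\langle\Psi(z)z'\rangle&\ge1-3\tau&&\text{for }(z,z')\in\mc P.\label{eq:close}
\end{align}

Let $q_0$ and $q_2$ be the fractions of $i$ with $|E_i|=0$ and $|E_i|\ge2$. Averaging \eqref{eq:mean} over uniform $z$ gives $q_0\le3\tau$. Averaging over independent signs of mean $1/2$ gives $q_2/4-q_0/2\le3\tau$, so $q_2\le18\tau$. Let $Z$ be the set of $k$ such that no $E_i$ equals $\{k\}$. Taking $z=-1$ exactly on $Z$ gives $2|Z|/n\le3\tau+2q_2$, so $|Z|\le20\tau n$.

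For $k\notin Z$, choose $\sigma_s(k)=i$ with $E_i=\{k\}$, and extend this injection to a permutation. By \eqref{eq:close}, $|B\sd\sigma_sA|\le22\tau n$ for all $(A,B)\in\mc P$. We do this for every $s\in\Gamma$. By induction on $|w|$, every member of $\mc C_0$ satisfies
\begin{equation}\label{eq:tracks}
|M_j^w\sd\sigma_wM_j|\le22\ell\tau n\quad\text{for all }j,w.
\end{equation}

\emph{Step 3: the equations.} For an equation $w=w'$ and $A\in\mc D$, \eqref{eq:tracks} gives $|\sigma_wA\sd\sigma_{w'}A|\le44\ell\tau n$. For uniform $A\subseteq[n]$, the mean of the left side is therefore at most $44\ell\tau n+2d$. This mean is half the number of points where $\sigma_w$ and $\sigma_{w'}$ differ. Hence they differ on at most $90\ell\tau n\le\eta n$ points.

\emph{Step 4: connectedness.} Let $\lambda=(\sigma_s)_{s\in S}$. Suppose $\gamma n\le|A|\le(1-\gamma)n$ and $\partial_\lambda A\le\delta$. Let $B$ be the complement of $\bigcup_w\sigma_wA$, where $w$ runs over the $P$ words over $S$ of length at most $r$. Then $|B|\ge n-|A|-Pr\delta n\ge3\gamma n/4$.

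Partition $\mc C_0$ according to $M_1,\dots,M_T$, the $P$ error sets $X^w\sd\sigma_wX$, and the sets $X\setminus A$ and $Y\setminus B$. By \eqref{eq:tracks}, the error sets jointly take at most $2^{\gamma n/4}$ values. By \eqref{eq:C0}, some part has size at least
\[
2^{|A|+|B|-\gamma n/2-1}>\max\{2^{|A|},2^{|B|}\}.
\]
Its members are determined by $(X,Y)$, so neither $X$ nor $Y$ is constant on it. Consequently, two of its members differ in both $X$ and $Y$. For these two,
\[
X^w\sd\tilde X^w=\sigma_w(X\sd\tilde X)\subseteq\sigma_wA,\qquad Y\sd\tilde Y\subseteq B,
\]
which violates P4. Thus $\lambda$ is $\delta$-connected. The same argument applies to $\rho=(\sigma_s)_{s\in S'}$. Together with Step~3, this proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Take $\delta$ from Lemma~\ref{lem:rule} and a rational $\eta_0$ from Lemma~\ref{lem:rigid}. These constants, like $\Lambda$ and $\gamma$, are independent of $N$ and are built into the algorithm. Given $N$, let $\ell$ bound the lengths in $\mc Z_N$, and apply Lemma~\ref{lem:rule} with $\eta=\eta_0/\ell$.

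If $N\in\INF$, Lemmas~\ref{lem:group} and \ref{lem:rule}(a) give $\limsup\frac1n\log\alpha_n\ge\beta-\gamma/8$. Otherwise the finite quotients of $\Lambda_N$ have bounded order, and Lemma~\ref{lem:rigid} excludes models of large size. Lemma~\ref{lem:rule}(b) then gives $\limsup\frac1n\log\alpha_n\le\beta-\gamma/4$. Lemma~\ref{lem:channel} with $k=24/\gamma$ yields \eqref{eq:gap}, with $a_N=k(\beta-\gamma/4)$.

If (a) were false, then $\INF$ would have the form \eqref{eq:sigma2} with the decidable predicate $R_n(W_N)>a_N+3/2$. If (b) were false, the same would hold with $f(W_N,n)>a_N+3/2$. Finally, an approximation within one bit decides $\INF$, which a halting oracle cannot do. Such an oracle does approximate $\Theta(G)=\sup_m\alpha(G^{\boxtimes m})^{1/m}$. This proves (c).
\end{IEEEproof}

Both ingredients of a simple two-mode channel are needed for the rate to oscillate. Without the hidden bit, Theorem~\ref{thm:one} applies. Without the output memory, codes can be concatenated.

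\section{Conclusion}
For channels with finite input and output memories, the zero-error rate converges, its positivity is decidable, and approximating it is algorithmically equivalent to approximating the Shannon capacity of graphs. With one hidden bit, the rate need not converge, and no uniformly computable sequence converges to the capacity.

Theorem~\ref{thm:one} gives neither closed forms nor an algorithm for $\Theta$ itself. The channels of Theorem~\ref{thm:two} have very large alphabets, and the proof does not identify which $W_N$ oscillates. It remains to find a small explicit example, to determine the complexity of $\liminf R_n$, and to settle whether positivity is decidable for two-mode channels.

\end{document}
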